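\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\renewcommand{\P}{\mathbb P}
\newcommand{\vt}{\vartheta}

\title{The number of state variables in stopping problems\\ with an unknown state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider optimal stopping of a non-degenerate diffusion when an unknown state, with an arbitrary prior, affects the drift, the payoffs and the hazard rate of an observed random horizon. From the coefficients we compute a rank $n\in\{0,1,\dots,\infty\}$. Under Lipschitz conditions, and if $n$ is finite, the problem reduces to a Markovian one with $n$ state variables besides time and the diffusion. This extends the reduction of Ekstr\"om and Wang for a two-valued state. For smooth coefficients we prove that $n$ is best possible. For every $m<n$ there are bounded continuous payoffs for which an optimal stopping time exists, but none can be implemented with a Borel stopping set and $m$ additional variables that solve locally Lipschitz stochastic differential equations. In contrast, one such variable always suffices for $\varepsilon$-optimality. Examples show that the horizon can raise the rank from zero to infinity, and that it can also lower it.
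\end{abstract}

\section{Introduction}

A stopper who does not know which model generates her observations has to remember something about the past. How much she must remember decides whether the methods of Markovian stopping theory are of any use to her. We study this question for the problem
\begin{equation}\label{osp}
V=\sup_\tau J(\tau),\qquad
J(\tau):=\E\left[g(\tau,X_\tau,\theta)1_{\{\tau<\gamma\}}+h(\gamma,X_\gamma,\theta)1_{\{\gamma\le\tau,\ \gamma<\infty\}}\right],
\end{equation}
in which the diffusion $X$ and the arrival of the horizon $\gamma$ are observed, but the state $\theta$ is not.

Ekstr\"om and Wang \cite{EW} treat the case where $\theta$ takes two values, $X$ is scalar and $\gamma$ is independent of the noise. Their main theorem, based on a measure change from \cite{K}, turns \eqref{osp} into a Markovian problem with one additional state variable. Their method uses one likelihood ratio for each state but one, so it gives no finite bound for a general prior. General priors have been handled for special drifts. Constant drifts are studied in \cite{EV}. Drifts that are linear in a bounded $p$-dimensional parameter are studied in \cite{CKM}, where a control problem with a fixed horizon is embedded using $p+p(p+1)/2$ additional variables. All of these results are upper bounds. Related work on H\"ormander's condition for posterior processes includes \cite{BW} and \cite{EP}.

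Lower bounds are known for a different task, that of computing a sufficient statistic or a conditional expectation. See \cite{BK} for sufficient statistics and \cite{Em}, \cite{HMS}, \cite{Le} for finite-dimensional filters. Such bounds do not by themselves restrict stopping rules, since an optimal rule need not compute the posterior and its stopping set need not be regular.

In this article the prior is arbitrary, $X$ is multi-dimensional, and the hazard rate of $\gamma$ may depend on $X$ as well as on time and on $\theta$. The log-likelihood of a state $\vt$ is the integral of a one-form $\alpha_\vt$ along the observed path, and we let $n$ be the dimension of the space spanned by the two-forms $d\alpha_\vt$. Theorem~\ref{main} makes three statements.
\begin{itemize}
\item Under Lipschitz conditions that include those of \cite{EW}, $n$ additional variables suffice when $n<\infty$.
\item For smooth coefficients, fewer than $n$ variables with locally Lipschitz dynamics cannot implement an optimal rule for all bounded continuous payoffs. Failure is generic in a class of payoffs that do not even depend on $X$.
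\item One additional variable always suffices to come arbitrarily close to $V$.
\end{itemize}

The first statement is an exponential family representation, in the spirit of \cite{CKM} and \cite{KS}. In the absence of a horizon, $d\alpha_\vt$ is a difference of the reciprocal characteristics of \cite{C}, and its scalar version involves the expression $\mu^2+\mu'$ familiar from \cite{Be}. The main contribution is the matching lower bound. To prove it, we hide a quadratic scoring rule \cite{Br} in the time dependence of the payoff, so that the optimal time reveals the posterior. We then count dimensions along perturbations of the path. The link between exterior derivatives and non-degeneracy of stochastic line integrals also appears in \cite{GW}. The article ends with two examples.

\section{Problem specification}

Let $\pi$ be a Borel probability measure on a Polish space $\Theta$. Replacing $\Theta$ by the support, we assume that $\pi$ has full support. Let $(\Omega,\F,\P)$ carry a random variable $\theta$ with law $\pi$, a $d$-dimensional Brownian motion $W$ and a unit exponential variable $E$, all independent. The observations are
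\[
dX_t=\mu(t,X_t,\theta)\,dt+\sigma(t,X_t)\,dW_t,\qquad X_0=x_0\in\R^d,
\]
and the arrival of
\[
\gamma:=\inf\{t\ge0:\Lambda^\theta_t\ge E\},\qquad\text{where }\Lambda^\vt_t:=\int_0^t\lambda(s,X_s,\vt)\,ds .
\]
We write $\mu_\vt=\mu(\cdot,\cdot,\vt)$, $\lambda_\vt=\lambda(\cdot,\cdot,\vt)$ and $a=\sigma\sigma^\top$. The following is assumed throughout.
\begin{itemize}
\item[(A)] The functions $\mu$, $\sigma$, $\lambda\ge0$, $g$ and $h$ are continuous, and the $d\times d$ matrix $\sigma$ is everywhere invertible. For each $\vt$, uniformly on bounded time intervals, $\mu_\vt$ and $\sigma$ are Lipschitz in $x$ and $\lambda_\vt$ is locally Lipschitz in $x$. Moreover,
$\E[\sup_{t\ge0}(|g|+|h|)(t,X_t,\theta)]<\infty$.
\end{itemize}
For the lower bound only, we also assume the following.
\begin{itemize}
\item[(S)] For each $\vt$, the functions $\sigma$, $\mu_\vt$ and $\nabla_x\lambda_\vt$ are $C^\infty$ on $[0,\infty)\times\R^d$.
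\end{itemize}

Let $\F^X$ be the right-continuous filtration generated by $X$, and let $\T^X$ be its set of stopping times, with values in $[0,\infty]$. The supremum in \eqref{osp} is over the stopping times of the right-continuous filtration generated by $X$ and $1_{\{\gamma\le\cdot\}}$. For any such $\tau$ there is $\tau'\in\T^X$ with $\tau\wedge\gamma=\tau'\wedge\gamma$, see \cite[p.~378]{Pro}, and then $J(\tau)=J(\tau')$. As in \cite{EW}, we may therefore work in $\T^X$. Stopping times that agree almost surely are identified.

\begin{definition}
Let $m\ge0$ be an integer. A \emph{memory of dimension $m$} is a non-exploding $\R^m$-valued solution of
\[
dY_t=A(t,X_t,Y_t)\,dt+B(t,X_t,Y_t)\,dX_t,\qquad Y_0=y_0,
\]
where $A$ and $B$ are Borel, locally bounded, and locally Lipschitz in $(x,y)$ uniformly on bounded time intervals. An \emph{$m$-rule} is a stopping time
\[
\tau=\inf\{t\ge0:(t,X_t,Y_t)\in D\},
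\]
where $Y$ is a memory of dimension $m$ and $D$ is a Borel set.
\end{definition}

Both $Y$ and $D$ may be tailored to the prior and the payoffs.

\begin{remark}
The model of \cite{EW} has $\Theta=\{0,1\}$, $d=1$, time-independent $\mu$ and $\sigma$, and $\lambda_i=-F_i'/F_i$ for given survival functions $F_i$. It satisfies (A), and (S) puts no further restriction on the $F_i$. The posterior probability and the likelihood ratios used there are memories of dimension one.
\end{remark}

\section{Filtering and a measure change}

Fix any reference state in $\Theta$ and label it $0$. Let $\P^\vt$ be the law of $X$ in state $\vt$. Under $\P^0$ we have $dX_t=\mu_0\,dt+\sigma\,d\bar W_t$ for a Brownian motion $\bar W$. Put
\[
\beta_\vt:=a^{-1}(\mu_\vt-\mu_0),\qquad
\kappa_\vt:=\tfrac12\beta_\vt\cdot(\mu_\vt+\mu_0)+\lambda_\vt-\lambda_0,
\]
and let
\begin{equation}\label{ell}
\ell^\vt_t:=\int_0^t\beta_\vt(s,X_s)\cdot dX_s-\int_0^t\kappa_\vt(s,X_s)\,ds,
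\end{equation}
in a version that is jointly measurable, including in $\vt$.

No $\P^\vt$ allows explosion. Girsanov's theorem, applied up to the exit times from large balls, therefore shows that $\P^\vt$ and $\P^0$ are equivalent on $\F^X_t$, with density $\exp(\ell^\vt_t+\Lambda^\vt_t-\Lambda^0_t)$. In particular, $\P$ and $\P^0$ have the same null sets in $\F^X_t$ for $t<\infty$.

\begin{lemma}\label{bayes}
Let $\tau\in\T^X$, and let $\xi(\vt)$ be $\F^X_\tau\otimes\mathcal B(\Theta)$-measurable, with $\xi\ge0$ or $\xi(\theta)1_{\{\tau<\gamma\}}$ integrable. Then
\[
\E\left[\xi(\theta)1_{\{\tau<\gamma\}}\right]
=\E^0\left[1_{\{\tau<\infty\}}e^{-\Lambda^0_\tau}\int_\Theta\xi(\vt)e^{\ell^\vt_\tau}\pi(d\vt)\right].
\]
\end{lemma}

\begin{proof}
Conditioning on $(\theta,W)$ turns the left-hand side into
$\int\E^\vt[1_{\{\tau<\infty\}}\xi(\vt)e^{-\Lambda^\vt_\tau}]\pi(d\vt)$. Insert the density above and use Fubini's theorem.
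\end{proof}

Thus, on $\{\tau<\infty\}$, the posterior given $\F^X_\tau$ and survival is
\begin{equation}\label{post}
\Pi_\tau(d\vt):=\frac{e^{\ell^\vt_\tau}\pi(d\vt)}{N_\tau},\qquad N_\tau:=\int_\Theta e^{\ell^\vt_\tau}\pi(d\vt)\in(0,\infty).
\end{equation}
Given $(\theta,W)$, the horizon has density $\lambda e^{-\Lambda^\theta}$ on $(0,\infty)$. Hence $J(\tau)=\E[\Gamma_\tau]$ for $\tau\in\T^X$, where
\[
\Gamma_t:=1_{\{t<\infty\}}e^{-\Lambda^\theta_t}g(t,X_t,\theta)+\int_0^te^{-\Lambda^\theta_s}(\lambda h)(s,X_s,\theta)\,ds .
\]
By (A), $\sup_t|\Gamma_t|$ is integrable.

Let $R$ be the optional projection of $\Gamma$ on the $\P$-completion of $\F^X$. It is right-continuous and of class (D) on $[0,\infty]$. We use the following facts about its Snell envelope $S$, see \cite[Chapter~II]{EK}.
\begin{itemize}
\item $S$ is right-continuous, and $S_\eta=\operatorname{ess\,sup}_{\tau\ge\eta}\E[\Gamma_\tau\mid\F^X_\eta]$ for $\eta\in\T^X$.
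\item A time $\tau$ is optimal if and only if $S_\tau=R_\tau$ and $S_{\cdot\wedge\tau}$ is a martingale on $[0,\infty]$.
\item An optimal time exists if $J$ is continuous along monotone sequences of stopping times.
\end{itemize}

Call a stopping time $\rho$ on path space \emph{simple} if it has the following two properties. It takes finitely many values, each a positive rational or $\infty$. For each finite value $r$, the set $\{\rho=r\}$ is a finite Boolean combination of sets $\{w:w^i(s)\le b\}$ with $s\in(0,r]$ and $s,b$ rational. There are countably many simple times. We abbreviate $\eta+\rho(X_{\eta+\cdot})$ to $\eta+\rho$.

\begin{lemma}\label{simple}
For bounded $\eta\in\T^X$ we have $S_\eta=\sup_{\rho\text{ simple}}\E[\Gamma_{\eta+\rho}\mid\F^X_\eta]$. In particular, $V$ is the supremum of $J$ over simple times.
\end{lemma}

\begin{proof}
Given $\tau\ge\eta$, let $\tau_k=\eta+2^{-k}(\lfloor2^k(\tau-\eta)\rfloor+1)$ if $\tau-\eta<k$, and $\tau_k=\infty$ otherwise. Then $\Gamma_{\tau_k}\to\Gamma_\tau$ in $L^1$.

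The event $\{\tau_k=\eta+r\}$ belongs to $\F^X_\eta\vee\sigma(X_{\eta+s}:s\le r)$. Approximate these finitely many events by events from the generating algebras, and stop at the first $r$ for which the approximating event occurs. The resulting time equals $\tau_k$ with probability as close to one as we like. On each cell of a finite $\F^X_\eta$-measurable partition it has the form $\eta+\rho$ with $\rho$ simple. Since $\sup_t|\Gamma_t|$ is integrable, the first claim follows. For the second, take $\eta=0$ and note that $\F^X_0$ is trivial.
\end{proof}

\section{Reformulation of the problem using its rank}

Define a one-form on $(0,\infty)\times\R^d$ by
\[
\alpha_\vt:=\beta_\vt\cdot dx-q_\vt\,dt,\qquad q_\vt:=\kappa_\vt+\tfrac12\sum_{i,j}a_{ij}\partial_j\beta^i_\vt .
\]
Its coefficients are bounded on bounded sets. When they are smooth, $\ell^\vt$ is the Stratonovich integral of $\alpha_\vt$ along $(t,X_t)$. In the sense of distributions,
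\[
d\alpha_\vt=\sum_{i<j}(\partial_i\beta^j_\vt-\partial_j\beta^i_\vt)\,dx_i\wedge dx_j+\sum_i(\partial_t\beta^i_\vt+\partial_iq_\vt)\,dt\wedge dx_i .
\]

\begin{definition}
The \emph{rank} of the model is
\[
n:=\dim\operatorname{span}_\R\{d\alpha_\vt:\vt\in\Theta\}\in\{0,1,\dots,\infty\}.
\]
We write $n_T$ for the same dimension when the forms are restricted to $(0,T)\times\R^d$.
\end{definition}

Changing the reference state to $\vt'$ replaces $\alpha_\vt$ by $\alpha_\vt-\alpha_{\vt'}$, so it does not affect $n$ or $n_T$. Finitely many independent forms are already independent on some $(0,T)\times\R^d$, so $n_T\uparrow n$ as $T\to\infty$. If $\mu$, $\sigma$ and $\nabla_x\lambda$ do not depend on time, then $n_T=n$ for all $T>0$.

For the rest of this section let $n<\infty$. Choose $\vt_1,\dots,\vt_n$ so that the forms $d\alpha_{\vt_j}$ are a basis of the span, and put
\[
Z:=(\ell^{\vt_1},\dots,\ell^{\vt_n}).
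\]
By \eqref{ell}, $Z$ is a memory of dimension $n$, and $(t,X,Z)$ is a strong Markov process under $\P^0$.

\begin{lemma}\label{factor}
There are Borel functions $c:\Theta\to\R^n$ and $f:[0,\infty)\times\R^d\times\Theta\to\R$ such that, for every $\vt$, almost surely
\[
\ell^\vt_t=f(t,X_t,\vt)+c(\vt)\cdot Z_t\qquad\text{for all }t\ge0 .
\]
\end{lemma}

\begin{proof}
The pairing of $\alpha_\vt$ with a test form is continuous in $\vt$. Indeed, $\beta$ and $\kappa$ are jointly continuous, and the derivative in $q_\vt$ can be removed by an integration by parts because $a$ is locally Lipschitz in $x$. Define $c$ by $d\alpha_\vt=\sum_jc_j(\vt)\,d\alpha_{\vt_j}$. Pairing with a dual family of test forms shows that $c$ is continuous.

Let a bar denote the combination $\bar\alpha=\alpha_\vt-\sum_jc_j(\vt)\alpha_{\vt_j}$, and similarly for $\bar\beta$, $\bar q$ and $\bar\kappa$. The form $\bar\alpha$ is closed on a convex set. By the Poincar\'e lemma, $\bar\alpha=df$ for a function $f$ that is Lipschitz on bounded sets, and we normalise it by $f(0,x_0)=0$. One obtains $f$ by mollifying $\bar\alpha$, integrating along segments and passing to the limit. Hence $f$ is Borel in $\vt$, and so jointly Borel.

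Since $\nabla f=\bar\beta$ and $\partial_tf=-\bar q$, the derivatives $\partial_tf$, $\nabla f$ and $D^2f$ are locally bounded, and
\[
\partial_tf+\tfrac12\operatorname{tr}(aD^2f)=-\bar\kappa\quad\text{a.e.}
\]
It\^o's formula holds for such functions of a non-degenerate diffusion \cite[Section~2.10]{Kr}. It gives $f(t,X_t)=\int_0^t\bar\beta\cdot dX-\int_0^t\bar\kappa\,ds$, which is the claim.
\end{proof}

Define
\begin{align*}
G(t,x,z)&:=\int_\Theta g(t,x,\vt)\,e^{f(t,x,\vt)+c(\vt)\cdot z}\,\pi(d\vt),\\
H(t,x,z)&:=\int_\Theta(\lambda h)(t,x,\vt)\,e^{f(t,x,\vt)+c(\vt)\cdot z}\,\pi(d\vt),
\end{align*}
with the value $0$ where an integral does not converge absolutely.

\begin{proposition}\label{upper}
For every $\tau\in\T^X$,
\begin{equation}\label{reduced}
J(\tau)=\E^0\left[1_{\{\tau<\infty\}}e^{-\Lambda^0_\tau}G(\tau,X_\tau,Z_\tau)+\int_0^\tau e^{-\Lambda^0_t}H(t,X_t,Z_t)\,dt\right].
\end{equation}
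If \eqref{osp} has an optimal time, then it has an optimal $n$-rule with memory $Z$.
\end{proposition}

\begin{proof}
The part of $J(\tau)$ that involves $h$ equals
\[
\int_0^\infty\E\left[1_{\{t<\tau\}}(\lambda h)(t,X_t,\theta)1_{\{t<\gamma\}}\right]dt .
\]
Apply Lemmas~\ref{bayes} and~\ref{factor} at each $t$ to this part, and at $\tau$ to the part that involves $g$. This gives \eqref{reduced}. The same computation with $|g|$ and $|h|$ shows that all integrals involved converge absolutely.

Suppose that $\tau$ is optimal, and let $\tau^*:=\inf\{t:S_t=R_t\}$. Then $\tau^*\le\tau$, so $S_{\cdot\wedge\tau^*}$ is a martingale. Right-continuity gives $S_{\tau^*}=R_{\tau^*}$. Thus $\tau^*$ is optimal, and it remains to show that it is an $n$-rule.

For simple $\rho$, start the Markov problem \eqref{reduced} at $(t,x,z)$, discount from time $t$, and stop after the further time $\rho$. Let $I_\rho(t,x,z)$ be the expected reward minus $G(t,x,z)$, with the value $0$ if the reward is not integrable. Then
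\[
D:=\bigcap_{\rho\text{ simple}}\{I_\rho\le0\}
\]
is a Borel set. For bounded $\eta\in\T^X$ and $C\in\F^X_\eta$, formula \eqref{reduced} and the strong Markov property give
\[
\E\left[1_C(\Gamma_{\eta+\rho}-\Gamma_\eta)\right]=\E^0\left[1_Ce^{-\Lambda^0_\eta}I_\rho(\eta,X_\eta,Z_\eta)\right].
\]
The two measures are equivalent on $\F^X_\eta$. By Lemma~\ref{simple}, the events $\{S_\eta=R_\eta\}$ and $\{(\eta,X_\eta,Z_\eta)\in D\}$ therefore agree almost surely. By the optional section theorem, the random sets $\{S=R\}$ and $\{(t,X_t,Z_t)\in D\}$ are indistinguishable. So $\tau^*$ is the entry time of $D$.
\end{proof}

\section{Payoffs that reveal the posterior}

The rank is now arbitrary. Fix $T>0$ and let $\chi(t):=\big((t-T)(T+1-t)\big)^+$. Let $\mathcal P_T$ be the set of continuous maps $\varphi:[T,T+1]\to C_b(\Theta)$ with $1\le\varphi\le2$. With the supremum distance it is a complete metric space. To $\varphi\in\mathcal P_T$ we attach the bounded continuous payoffs
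\begin{equation}\label{payoff}
g(t,x,\vt)=\chi(t)\varphi(t,\vt),\qquad h\equiv0,
\end{equation}
where $g=0$ for $t\notin[T,T+1]$. We write $J_\varphi$ for the corresponding expected payoff.

\begin{lemma}\label{window}
For every $\varphi\in\mathcal P_T$ an optimal time exists, and every optimal $\tau\in\T^X$ satisfies $T<\tau<T+1$ almost surely.
\end{lemma}

\begin{proof}
Here $\Gamma$ is bounded and continuous on $[0,\infty]$, which gives existence. Let $\tau$ be optimal, and note that $\P(\gamma>T+1\mid\theta,W)>0$. If $\P(\tau\le T)>0$, then stopping at $T+\frac12$ on this event is a strict improvement. So $\tau>T$.

For $t\in(T+\frac12,T+1)$, the inequality $J_\varphi(\tau\wedge t)\le J_\varphi(\tau)$ gives
\[
\chi(t)\,\P(\tau\ge T+1,\ \gamma>T+1)\le2\chi(t)\,\P(t<\tau<T+1).
\]
Divide by $\chi(t)$ and let $t\uparrow T+1$ to obtain $\tau<T+1$.
\end{proof}

\begin{proposition}\label{reveal}
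There is a dense $G_\delta$ set $\mathcal P^*_T\subset\mathcal P_T$ with the following property. If $\varphi\in\mathcal P^*_T$ and $\tau\in\T^X$ is optimal, then for every $\vt$ the variable $\ell^\vt_\tau$ is almost surely a Borel function of the number $\tau$.
\end{proposition}

\begin{proof}
Choose continuous functions $e_j:\Theta\to[0,1]$, $j\ge1$, forming a family that is closed under products and generates $\mathcal B(\Theta)$. Put $p^j_\tau:=\int e_j\,d\Pi_\tau$. For continuous $\nu:[0,\infty)\to[0,1]$, let
\[
Q_j(\tau,\nu):=\E\left[1_{\{\tau<\gamma\}}\chi(\tau)\big(p^j_\tau-\nu(\tau)\big)^2\right].
\]
Let $O_{j,k}$ be the set of $\varphi$ for which there exist $\delta>0$ and $\nu$ such that $Q_j(\tau,\nu)<1/k$ whenever $\tau\in\T^X$ is $\delta$-optimal for $\varphi$. This set is open: if $\|\varphi-\varphi'\|<\delta/3$, then every $\delta/3$-optimal time for $\varphi'$ is $\delta$-optimal for $\varphi$.

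To show that $O_{j,k}$ is dense, fix $\varphi\in\mathcal P_T$ and $\varepsilon\in(0,1)$. Let $\nu$ be continuous and $\delta$-periodic with range $[0,1]$, and set
\[
\varphi'(t,\vt):=(1-\varepsilon)\varphi(t,\vt)+\varepsilon\left(2-(e_j(\vt)-\nu(t))^2\right).
\]
Then $\varphi'\in\mathcal P_T$ and $\|\varphi'-\varphi\|\le\varepsilon$. Given $\tau\in\T^X$, let
\[
\tau':=\inf\{t\ge\tau:\nu(t)=p^j_\tau\},
\]
with $\tau'=\infty$ if $\tau=\infty$. This time is $\F^X_\tau$-measurable and satisfies $\tau\le\tau'\le\tau+\delta$, so it is a stopping time. Its payoff is
\[
J_{\varphi'}(\tau')=\E\left[1_{\{\tau'<\gamma\}}\chi(\tau')\Big((1-\varepsilon)\varphi(\tau',\theta)+\varepsilon\big(2-(e_j(\theta)-p^j_\tau)^2\big)\Big)\right].
\]
Replacing $\tau'$ by $\tau$ on the right changes the value by at most some $r(\delta)$ that does not depend on $\tau$ or $\nu$ and tends to zero with $\delta$. This holds because $\chi$ and $\chi\varphi$ are uniformly continuous in $t$, uniformly in $\vt$, and because
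\[
\P(\tau\le T+1,\ \tau<\gamma\le\tau+\delta)\le\E\Big[1\wedge\Big(\delta\sup_{t\le T+2}\lambda(t,X_t,\theta)\Big)\Big]\qquad(\delta\le1).
\]
Consequently,
\begin{align*}
J_{\varphi'}(\tau')-J_{\varphi'}(\tau)
&\ge\varepsilon\,\E\left[1_{\{\tau<\gamma\}}\chi(\tau)\left((e_j(\theta)-\nu(\tau))^2-(e_j(\theta)-p^j_\tau)^2\right)\right]-r(\delta)\\
&=\varepsilon\,Q_j(\tau,\nu)-r(\delta),
\end{align*}
where the equality follows from Lemma~\ref{bayes} and \eqref{post}. If $\tau$ is $\delta$-optimal for $\varphi'$, the left-hand side is at most $\delta$, so $Q_j(\tau,\nu)\le(\delta+r(\delta))/\varepsilon$. Thus $\varphi'\in O_{j,k}$ for small $\delta$.

By Baire's theorem, $\mathcal P^*_T:=\bigcap_{j,k}O_{j,k}$ is a dense $G_\delta$ set. Let $\tau$ be optimal for some $\varphi\in\mathcal P^*_T$, and let $\mathcal G$ be $\sigma(\tau)$ augmented by the null sets. For each $j$ there are functions $\nu_k$ with $Q_j(\tau,\nu_k)\to0$. The weight $\chi(\tau)\P(\tau<\gamma\mid\F^X_\tau)$ is almost surely positive by Lemma~\ref{window}, so $\nu_k(\tau)\to p^j_\tau$ in probability. Hence every $p^j_\tau$ is $\mathcal G$-measurable. By the monotone class theorem, so is $\Pi_\tau(C)$ for every Borel set $C$.

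Differentiation along a refining sequence of finite partitions that generates $\mathcal B(\Theta)$ gives a $\mathcal G\otimes\mathcal B(\Theta)$-measurable version of $d\Pi_\tau/d\pi$. By \eqref{post} and Fubini's theorem, $\ell^\vt_\tau-\log N_\tau$ is $\mathcal G$-measurable for $\pi$-almost every $\vt$. The set of such $\vt$ is dense, because $\pi$ has full support. It is closed, because $\vt\mapsto\ell^\vt_\tau$ is continuous in probability. So it is all of $\Theta$. Subtracting the variable for $\vt=0$, where $\ell^0\equiv0$, completes the proof.
\end{proof}

\begin{proposition}\label{sufficient}
Let $\varphi\in\mathcal P^*_T$, and suppose that an $m$-rule $\tau$ with memory $Y$ is optimal. Then, for every $\vt$, the variable $\ell^\vt_T$ is almost surely a Borel function of $(X_T,Y_T)$.
\end{proposition}

\begin{proof}
We work under $\P^0$. Let $\mathcal H$ be generated by $(X_T,Y_T)$, the increments of $\bar W$ on $[T,T+1]$ and the null sets. The equation for $(X,Y)$ is locally Lipschitz and so has a unique strong solution. Hence the paths of $(X,Y)$ and of $\ell^\vt-\ell^\vt_T$ on $[T,T+1]$ are $\mathcal H$-measurable.

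By Lemma~\ref{window}, $\tau=\inf\{t\in[T,T+1]:(t,X_t,Y_t)\in D\}$ almost surely. So $\tau$ is $\mathcal H$-measurable by the measurable projection theorem. Proposition~\ref{reveal} now shows that
\[
\ell^\vt_T=\ell^\vt_\tau-(\ell^\vt_\tau-\ell^\vt_T)
\]
is $\mathcal H$-measurable. The increments of $\bar W$ after $T$ are independent of $\F^X_T$, and therefore
\[
\arctan\ell^\vt_T=\E^0[\arctan\ell^\vt_T\mid\mathcal H]=\E^0[\arctan\ell^\vt_T\mid X_T,Y_T].\qedhere
\]
\end{proof}

\section{Counting the state variables}

The function in Proposition~\ref{sufficient} is only Borel, and the identity holds only almost surely. The chain rule is therefore not available. Continuity of the memory alone is not enough for a dimension count either, since a continuous real function of several variables can be injective outside a null set \cite{D}. We use Sobolev regularity instead, through the following variant of the rank bound of \cite{BK}.

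\begin{lemma}\label{sobolev}
Let $U\subset\R^N$ be a ball, and let $\psi\in W^{1,N}(U;\R^M)$ with $M<N$. Then there is no Borel map $F$ with $F(\psi(u))=u$ for almost every $u\in U$.
\end{lemma}

\begin{proof}
Suppose that $F$ exists; we may take it bounded. Let $r\le M$ be the largest integer for which some form $\omega=d\psi_{i_1}\wedge\dots\wedge d\psi_{i_r}$ is not almost everywhere zero, where $\omega=1$ if $r=0$. Let $\zeta$ be a smooth $(N-r-1)$-form with compact support in $U$. For $\phi\in C_c^\infty(\R^M)$,
\[
\int_U\phi(\psi)\,\omega\wedge d\zeta=\pm\sum_j\int_U\partial_j\phi(\psi)\,d\psi_j\wedge\omega\wedge\zeta=0 .
\]
The first equality is Stokes' theorem when $\psi$ is smooth, and it extends by mollification because $r+1\le N$. The second holds by the maximality of $r$.

So the image under $\psi$ of the finite signed measure $\omega\wedge d\zeta$ vanishes, and $\int\phi(\psi)\,\omega\wedge d\zeta=0$ for every bounded Borel $\phi$. Taking $\phi=F_i$ gives $\int u_i\,\omega\wedge d\zeta=0$. Taking $\phi=1$, with $u_i\zeta$ in place of $\zeta$, gives $\int\omega\wedge d(u_i\zeta)=0$. By subtraction, $\int\omega\wedge du_i\wedge\zeta=0$ for all $i$ and $\zeta$. This forces $\omega=0$ almost everywhere, a contradiction.
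\end{proof}

\begin{lemma}\label{paths}
Let $\alpha=(\alpha^1,\dots,\alpha^k)$ be smooth one-forms on $[0,T]\times\R^d$ whose exterior derivatives are linearly independent over $\R$, and let $N=d+k$. There are smooth paths $w_0,\dots,w_N:[0,T]\to\R^d$, with $w_0(0)=x_0$ and $w_i(0)=0$ for $i\ge1$, such that
\[
u\mapsto\Big(w^u(T),\int_{w^u}\alpha\Big),\qquad w^u:=w_0+\sum_{i=1}^Nu_iw_i,
\]
has an invertible derivative at $u=0$. The integral is taken along the graph of $w^u$.
\end{lemma}

\begin{proof}
For $e,p\in\R^d$, let $L(t,x,p,e):=d\alpha_{(t,x)}\big((0,e),(1,p)\big)\in\R^k$. A two-form that vanishes on all pairs $\big((0,e),(1,p)\big)$ is zero, so the values of $L$ span $\R^k$. Choose $k$ points $(t_i,x_i,p_i,e_i)$ at which the values form a basis. By continuity we may take the $t_i$ distinct and in $(0,T)$. Choose $w_0$ with $w_0(0)=x_0$, $w_0(t_i)=x_i$ and $\dot w_0(t_i)=p_i$.

If $w$ vanishes at $0$ and $T$, an integration by parts gives
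\[
\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\int_{w_0+\varepsilon w}\alpha=\int_0^TL(t,w_0,\dot w_0,w)\,dt .
\]
For $1\le i\le k$, let $w_i$ be $e_i$ times a non-negative smooth bump of integral one near $t_i$. If the bumps are narrow enough, these $k$ derivatives are linearly independent. Choose the remaining $d$ paths so that their values at $T$ form a basis of $\R^d$. The derivative at $u=0$ is then block triangular with invertible blocks.
\end{proof}

\begin{proposition}\label{count}
Assume (S). Let $Y$ be a memory of dimension $m$ such that every $\ell^\vt_T$ is almost surely a Borel function of $(X_T,Y_T)$. Then $m\ge n_T$.
\end{proposition}

\begin{proof}
Suppose that $k:=m+1\le n_T$, and put $N=d+k$. Choose $\vt_1,\dots,\vt_k$ such that the forms $d\alpha_{\vt_j}$ are independent on $(0,T)\times\R^d$. In this proof let $Z:=(\ell^{\vt_j})_{j\le k}$. Replace $\kappa_{\vt_j}(t,x)$ by $\kappa_{\vt_j}(t,x)-\kappa_{\vt_j}(t,x_0)$. This changes $Z_T$ by a constant, leaves $d\alpha_{\vt_j}$ unchanged, and by (S) makes $\alpha_{\vt_j}$ smooth. By assumption, $Z_T=F(X_T,Y_T)$ almost surely for some Borel map $F$.

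Under $\P^0$, the pair $(X,Z)$ solves the smooth Stratonovich system
\[
dX=\tilde\mu\,dt+\sigma\circ d\bar W,\qquad dZ^j=\beta_{\vt_j}\circ dX-q_{\vt_j}\,dt,
\]
where $\tilde\mu$ is the corrected drift. Take the paths $w^u$ of Lemma~\ref{paths}. The path $w^u$ is produced by replacing $\circ\,d\bar W$ with $v^u\,dt$, where
\[
v^u:=\sigma^{-1}(t,w^u)\big(\dot w^u-\tilde\mu(t,w^u)\big).
\]
Put $v_i:=\partial_{u_i}v^u|_{u=0}$.

\emph{Step 1: perturbing $(X,Z)$.} Fix $C_1>\sup_{t\le T}|w_0(t)|$. The It\^o coefficients of the system depend only on $(t,x)$. Multiply them by a smooth compactly supported function of $x$ that equals one for $|x|\le C_1$. For $|u|<1$, let $(X^u,Z^u)$ solve the modified system on $[0,T]$ with $d\bar W$ replaced by
\begin{equation}\label{shift}
d\bar W_t+\sum_iu_iv_i(t)\,dt .
\end{equation}
Regard $u$ as an extra, constant coordinate. By smooth dependence on initial data \cite[Section~4.6]{Ku}, there is a version that is jointly continuous in $(t,u)$ and smooth in $u$, and $\Delta:=\partial_u(X^u,Z^u)|_{u=0}$ solves the linearised equation.

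Thus $(X^0,Z^0,\Delta)$ solves a Stratonovich system with smooth coefficients. The controls $v^u$ and $v^0+\sum_iu_iv_i$ agree to first order in $u$. So the trajectory of this system under the control $v^0$ has first component $w_0$, and its last component at time $T$ is the invertible matrix of Lemma~\ref{paths}. By the support theorem \cite{SV}, every uniform neighbourhood of a smoothly controlled trajectory has positive probability. (Its boundedness assumptions can be arranged by changing the coefficients far from the trajectory.) Hence
\[
\Omega_0:=\Big\{\sup_{t\le T}|X^0_t|<C_1,\ \det\Delta_T\ne0\Big\}
\]
has positive probability. On this event, $(X^0,Z^0)=(X,Z)$ on $[0,T]$.

\emph{Step 2: perturbing $Y$.} Choose $C_2$ so that $\Omega_1:=\Omega_0\cap\{\sup_{t\le T}|Y_t|<C_2\}$ has positive probability. In the equation $dY=(A+B\mu_0)\,dt+B\sigma\,d\bar W$, multiply the coefficients by a smooth compactly supported function of $(x,y)$ that equals one for $|x|\le C_1$, $|y|\le C_2$. Let $Y^u$ solve the modified equation with $X^u$ in place of $X$ and with the noise \eqref{shift}.

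The coefficients of the system for $(X^u,Y^u)$ are bounded and Lipschitz in $(x,y,u)$. The Burkholder--Davis--Gundy and Gronwall inequalities give, for every $p\ge2$,
\[
\E^0\Big[\sup_{t\le T}|Y^u_t-Y^{u'}_t|^p\Big]\le C(p)\,|u-u'|^p .
\]
By Kolmogorov's criterion, $Y^u$ has a version that is jointly continuous in $(t,u)$. The same estimate bounds the difference quotients of $u\mapsto Y^u_T$ in $L^N(\P^0\otimes du)$ on $\{|u|<\frac12\}$. By Fatou's lemma, almost surely and in each coordinate direction, a sequence of these quotients with steps tending to zero is bounded in $L^N(du)$. Since $N\ge2$, the map $u\mapsto Y^u_T$ is almost surely in $W^{1,N}$ on this ball.

\emph{Step 3: the contradiction.} Consider the implication
\begin{equation}\label{impl}
\sup_{t\le T}|X^u_t|<C_1\ \text{ and }\ \sup_{t\le T}|Y^u_t|<C_2\quad\Longrightarrow\quad Z^u_T=F(X^u_T,Y^u_T).
\end{equation}
It holds almost surely for $u=0$. By Girsanov's theorem, the law of $(X^u,Y^u,Z^u)$ is equivalent to that of $(X^0,Y^0,Z^0)$. So \eqref{impl} holds almost surely for each fixed $u$. By Fubini's theorem, almost surely it holds for almost every $u$.

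Fix an outcome in $\Omega_1$ with all the almost sure properties above. On a small ball $U$ about $0$, the premise of \eqref{impl} holds by continuity, and $u\mapsto(X^u_T,Z^u_T)$ is a diffeomorphism onto its image. So, almost everywhere on $U$, the point $u$ is a Borel function of $\psi(u):=(X^u_T,Y^u_T)\in\R^{N-1}$. This contradicts Lemma~\ref{sobolev}.
\end{proof}

The next result shows that, for $m\ge1$, the obstruction concerns attainment of the value and cannot be turned into a gap.

\begin{proposition}\label{one}
The supremum of $J$ over $1$-rules equals $V$.
\end{proposition}

\begin{proof}
By Lemma~\ref{simple} and the integrability of $\sup_t|\Gamma_t|$, it suffices to reproduce a given simple time $\rho$ with probability close to one. Let $0<s_1<\dots<s_k$ be the times that occur in its definition. After raising its levels $b$ slightly, we may assume that none is an atom of any $X^i_{s_j}$.

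The levels cut $\R^d$ into finitely many boxes. Label them by distinct elements of $\{0,\dots,M-1\}$, where $M\ge2$, and let $\iota(x)$ be the label of the box containing $x$. The event $\{\rho=s_j\}$ is determined by $\iota(X_{s_1}),\dots,\iota(X_{s_j})$. It therefore has the form $\{\sum_{i\le j}M^i\iota(X_{s_i})\in D_j\}$ for a finite set $D_j$.

Let $\iota_\delta$ be smooth and equal to $\iota$ outside the $\delta$-neighbourhood of the faces of the boxes. Define
\[
Y_t:=\sum_{j=1}^k\frac{M^j}{\delta}\int_0^t1_{(s_j-\delta,s_j]}(s)\,\iota_\delta(X_s)\,ds .
\]
By path continuity, the probability that $Y_{s_j}=\sum_{i\le j}M^i\iota(X_{s_i})$ for all $j$ tends to one as $\delta\to0$. On this event, the entry time of $(t,X,Y)$ into $\bigcup_j\{s_j\}\times\R^d\times D_j$ equals $\rho$.
\end{proof}

We can now collect the results.

\begin{theorem}\label{main}
Assume (A), and let $n$ be the rank of the model.
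\begin{itemize}
\item[(i)] If $n<\infty$, then
\[
V=\sup_{\tau\in\T^X}\E^0\left[1_{\{\tau<\infty\}}e^{-\Lambda^0_\tau}G(\tau,X_\tau,Z_\tau)+\int_0^\tau e^{-\Lambda^0_t}H(t,X_t,Z_t)\,dt\right],
\]
where $Z$ is $n$-dimensional, $(t,X,Z)$ is Markov under $\P^0$, and the dynamics of $X$ do not involve $Z$. This problem and \eqref{osp} have the same optimal times in $\T^X$. If an optimal time exists, then some $n$-rule is optimal.
\item[(ii)] Assume also (S), and let $T>0$. For every $\varphi$ in a dense $G_\delta$ subset of $\mathcal P_T$, the problem with payoffs \eqref{payoff} has an optimal time, but no $m$-rule with $m<n_T$ is optimal.
\item[(iii)] For every $\varepsilon>0$ there is an $\varepsilon$-optimal $1$-rule, even if $n=\infty$.
\end{itemize}
Consequently, under (S), the following are equivalent for an integer $m\ge0$: (a) $m\ge n$; (b) for all payoffs that satisfy (A) and admit an optimal time, some $m$-rule is optimal.
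\end{theorem}

\begin{proof}
Parts (i) and (iii) are Propositions~\ref{upper} and~\ref{one}. Part (ii) combines Lemma~\ref{window} with Propositions~\ref{reveal}, \ref{sufficient} and~\ref{count}. An $n$-rule is an $m$-rule for every $m\ge n$, so (a) implies (b). If $m<n$, then $m<n_T$ for large $T$, and (ii) shows that (b) fails.
\end{proof}

\begin{remark}
In the model of \cite{EW}, let $\pi_i:=\pi(\{i\})$. Then $e^{-\Lambda^0}=F_0$, and $(\pi_1/\pi_0)e^{\ell^1}$ is their process $\Phi^\circ$. Along the path, $G=\pi_0(g_0+g_1\Phi^\circ)$ and $H=\pi_0(\lambda_0h_0+\lambda_1h_1\Phi^\circ)$, so part (i) contains their main theorem. Moreover, their additional variable can be dropped for all payoffs if $d\alpha_1=0$. Under (S), this is the only case in which it can.
\end{remark}

\begin{remark}
A particular payoff may need fewer than $n$ variables. The payoffs in (ii) are only claimed to be continuous in time, and we do not claim the lower bound without (S).
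\end{remark}

\section{An example: hiring when competitors see the tests}

In both examples $d=1$, $\sigma=1$ and the drift does not depend on time. The definition of the rank then reads
\begin{equation}\label{scalar}
n=\dim\operatorname{span}\{\partial_x(\Psi_\vt-\Psi_{\vt'}):\vt,\vt'\in\Theta\},\qquad
\Psi_\vt:=\tfrac12(\mu_\vt^2+\mu_\vt')+\lambda_\vt .
\end{equation}

We vary the hiring model of \cite{EW}. The candidate has an ability $\theta\in\Theta\subset(0,\infty)$ with an arbitrary prior, the test score is $X_t=\theta t+W_t$, and $\gamma$ is the time at which a competitor hires the candidate. By \eqref{scalar}, only the dependence of $\lambda$ on the score contributes to the rank.
\begin{itemize}
\item If $\lambda=\lambda(t,\vt)$, then $n=0$. The current score and the time are enough.
\item If $\lambda=\vt\,l(x)$, where $l\ge0$ is smooth and non-constant, and there are at least two states, then $n=1$. Whatever the prior, the employer needs to record only $\int_0^tl(X_s)\,ds$.
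\item If $\lambda=e^{\vt x}$, then $n=|\Theta|-1$, because the functions $\vt e^{\vt x}$ are linearly independent.
\end{itemize}
In the last case, with finitely many states, the count of one variable per likelihood ratio cannot be improved. With infinitely many states, Theorem~\ref{main}(ii) shows that for a generic payoff \eqref{payoff} no $m$-rule is optimal for any finite $m$. This happens although the unknown state is a single real number and $X$ is a Brownian motion with constant drift.

\section{An example: unknown mean reversion}

Let $\mu_\vt(x)=\vt^{(1)}-\vt^{(2)}x$, let the prior have support $\R^2$, and let $\lambda$ be independent of $x$. Then
\[
\partial_x\Psi_\vt=(\vt^{(2)})^2x-\vt^{(1)}\vt^{(2)},
\]
so $n=2$. By It\^o's formula, $Z_t$ is a function of $(t,X_t)$ and the two integrals $\int_0^tX_s\,ds$ and $\int_0^tX_s^2\,ds$. These two integrals therefore suffice for every payoff, while no single variable gives an optimal rule for a generic payoff \eqref{payoff}.

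A second source of information can also make the problem smaller. Let $\Theta=[0,1]$ and $\mu_\vt(x)=-\vt x$. Without a horizon, $\partial_x\Psi_\vt=\vt^2x$ and $n=1$. Now let $\lambda_\vt(x)=\frac12(1-\vt^2)x^2$, so that termination is most likely when the process is far from zero and the mean reversion is weak. Then $\partial_x\Psi_\vt=x$ for every $\vt$, and $n=0$. Indeed, the path-dependent terms from the two sources cancel, leaving
\[
\ell^\vt_t=-\frac{\vt}{2}\left(X_t^2-x_0^2-t\right).
\]
Whenever an optimal time exists in this model, an entry time of $(t,X_t)$ is optimal.

\end{document}
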